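# Metareasoning for Planning Under Uncertainty in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for its planning time must keep deciding whether to think or to act. Lin, Kolobov, Kamar and Horvitz showed that for Markov decision processes (MDPs) these decisions can be optimized in time polynomial in the running time $\tau$ of the agent's planner. Their method, like any method that writes out the meta-level value function, needs $\Omega(\tau^2)$ bit operations. Under the same assumptions, we compute an exactly optimal metareasoning policy in time $\tau\,\mathrm{polylog}\,\tau$ times a polynomial in the size of the MDP. We also prove that the exponent of $\tau$ cannot be lowered. We then turn to approximation. If a thinking step has some chance of leaving the world unchanged, the work needed beyond one run of the planner depends only polylogarithmically on $\tau$, and polynomially on the number of times the planner changes its recommendation.

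## 1 Introduction

An online planner improves its policy while the agent is already in the world, and the world does not wait for it. Consider an underwater vehicle that drifts with the current whenever it stops to plan. More planning may reveal a better route, but the vehicle may by then be far from where that route begins. Choosing when and where to think is the *metareasoning problem*.

Lin et al. [2015] formalized this problem as an MDP whose states pair a world state with a configuration of the planner. Their main theorem says that its time complexity is at most polynomial in the planner's running time $\tau$. They pointed out two drawbacks of this result. The polynomial makes metareasoning considerably costlier than the planning it controls. In addition, their proof runs the planner to completion, and they left open whether this is necessary.

We determine the dependence on $\tau$. Exact metareasoning takes quasi-linear time (Theorem 1), and no algorithm achieves a smaller exponent (Theorem 2). A linear number of *arithmetic operations* is easy to obtain by backward induction. The obstacle is that the numbers grow to $\Theta(\tau)$ bits, and the optimal decision can depend on the last of those bits. We make every decision correctly without writing most of these numbers down. Our polynomial factor in the number of states is larger than that of backward induction, so the gain is for long planner runs.

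We next ask how much work remains once the planner has been run. A thinking step in this model is a single machine instruction, so it may well change neither the world nor the recommended policy. In that regime we find a near-optimal policy with work polylogarithmic in $\tau$ (Theorem 3). This improves on backward induction even if arithmetic has unit cost. Without an assumption on how the world moves during thinking, the same task is NP-hard (Theorem 4).

## 2 Related Work

Decision-theoretic control of computation goes back to Horvitz [1987] and Russell and Wefald [1991]. Hansen and Zilberstein [2001] used dynamic programming to decide when to stop an anytime algorithm. Other formal models and their complexity are studied by Conitzer and Sandholm [2003] and Elboher et al. [2023]. Recent work on MDP planning learns the meta-level policy from data [Budd et al., 2024; Labiosa and Hanna, 2026]. We know of no earlier subquadratic bound on the bit complexity of exact metareasoning in the model of Lin et al.

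Our exact algorithm draws on several known ideas. Matching precision to the length of a block of steps is the principle of fast GCD algorithms [Schönhage, 1971]. Related hierarchies give fast algorithms for shortest paths with rational weights [Karczmarz et al., 2024] and for mapping class groups [Bell and Schleimer, 2025]. Frank and Tardos [1987] showed that small integer linear forms distinguish only a few scales in any vector, and Lemma 2 is an elementary relative of their result. Raising precision only when a sign is in doubt is standard in computational geometry [Shewchuk, 1997]. Our contribution is a cache that needs higher precision only a bounded number of times, however many requests it receives.

Our approximation result concerns horizons written in binary. Exact finite-horizon planning is then EXPTIME-complete [Balaji et al., 2019], while logarithmic dependence on the horizon is known under discounting [Tseng, 1990]. Zhang et al. [2022] compare stationary and time-dependent policies to obtain horizon-free sample bounds. We use the random deadlines of Carr [1998] and a discrete form of the estimate of Crandall and Liggett [1971]. The new ingredient is a regularity bound for value iteration that needs neither discounting nor mixing (Lemma 5).

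## 3 Preliminaries

Let $M=\langle S,A,T,C,s_0,s_g\rangle$ be a stochastic shortest path (SSP) MDP with $n$ states and description length $|M|$. The goal $s_g$ is absorbing and free. A policy is *proper* if it reaches the goal with probability 1 from every state. A proper policy exists, and any policy accumulates infinite cost from every state from which it may miss the goal.

We use the standard facts about SSP MDPs [Bertsekas and Tsitsiklis, 1991]. The optimal value function is the unique solution of the Bellman equation that vanishes at the goal. Policies greedy with respect to it are proper and optimal. Linear programming finds both in polynomial time.

All probabilities and costs are fractions with a common denominator. This denominator and all numerators are at most $2^L$ in absolute value, where $1\le L=O(|M|)$. One action, NOP, is designated for thinking. We write $N$ for its transition matrix and $c$ for its cost vector.

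Time is measured on multitape Turing machines. The notation $\tilde O$ hides polylogarithmic factors, so multiplying or dividing $b$-bit integers takes time $\tilde O(b)$. Unmarked norms are maximum norms, and vector inequalities and minima are componentwise.

## 4 Formalization and Analysis of Exact Metareasoning

We adopt the model of Lin et al. The solver $B$ is a deterministic Turing machine that passes through configurations $\chi_0,\dots,\chi_\tau$ on input $M$ and halts. Each $\chi_t$ recommends a policy $\pi_t$, which can be read off in time $\mathrm{poly}(|M|)$. The final policy $\pi_\tau$ is proper, but the others need not be. We call $\pi_0,\dots,\pi_\tau$ the *trace*.

**Definition 1** [Lin et al., 2015]. *The MDP $\mathrm{Meta}_B(M)$ has states $(s,t)$ and starts at $(s_0,0)$. At $(s,t)$ the agent can* think*, executing NOP and advancing $t$ to $\min(t+1,\tau)$. If $s\ne s_g$ and $\pi_t(s)\neq$ NOP, it can instead* act*, executing $\pi_t(s)$ and leaving $t$ unchanged. Costs and world transitions are those of $M$, and the goal is to reach $s_g$.*

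By Theorem 1 of Lin et al., this is an SSP MDP. Let $V_t(s)$ be its optimal value at $(s,t)$.

**Theorem 1.** *Given the trace, an optimal policy for $\mathrm{Meta}_B(M)$ and its exact expected cost can be computed deterministically in time $\tilde O(\tau n^6L)+\mathrm{poly}(|M|)$. Including the simulation of $B$, exact metareasoning therefore takes time $\tau\cdot\mathrm{polylog}(\tau)\cdot\mathrm{poly}(|M|)$.*

A four-state example shows the difficulty. In states $a$ and $b$, NOP costs 1, reaches the goal with probability $1/2$, and otherwise stays put. The solver recommends NOP in both states, except that on halting it recommends at $a$ an action that reaches the goal at cost 1. Then $V_t(a)=2-2^{t-\tau}$ and $V_t(b)=2$, so the values, written as fractions, fill $\Theta(\tau^2)$ bits. In a third state, let NOP lead to $a$ and the recommended action lead to $b$, each at cost 1. Thinking is strictly better there, but only by $2^{t+1-\tau}$.

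### 4.1 Solving One Layer

Fix a recommended policy $\pi$ with transition matrix $P$ and cost vector $g$. For $v\in\mathbb R^n$, let $F_\pi(v)$ be the optimal value of the following SSP problem: act for as long as desired, then think once and pay $v$ at the resulting state. Thus
$$V_t=F_{\pi_t}(V_{t+1})\qquad(t<\tau).$$
The map $F_\pi$ is monotone and commutes with adding a constant to all coordinates. Hence it is nonexpansive.

An *acting set* $Z$ is a set of states in which acting is available. It is *proper* if an agent that keeps acting leaves $Z$ with probability 1. In that case, the value $u^Z$ of acting exactly on $Z$ is the unique solution of
$$u=g+Pu\ \text{ on }Z,\qquad u=c+Nv\ \text{ off }Z.\tag{1}$$
The next procedure is essentially that of Chandrasekaran [1970].

**Lemma 1.** *Start with $Z=\emptyset$. While acting is available at some $s\notin Z$ with $g(s)+(Pu^Z)(s)<u^Z(s)$, add $s$ to $Z$. Every set formed is proper, and the last one satisfies $u^Z=F_\pi(v)$.*

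*Proof.* Suppose $Z$ is proper and $Z'=Z\cup\{s\}$ is the next set. Then $u^Z\ge g+Pu^Z$ on $Z'$. If $Z'$ were improper, it would contain a nonempty set closed under $P$ and not containing the goal. Iterating the inequality there would bound the expected cost of any number of steps of $\pi$ by $2\|u^Z\|$. This contradicts the SSP assumption.

So $Z'$ is proper, and iterating the same inequality gives $u^{Z'}\le u^Z$. In particular, $u^Z\le u^\emptyset=c+Nv$ throughout. Together with (1) and the stopping condition, this shows that the last $u^Z$ solves the Bellman equation. ∎

The procedure uses $v$ only through the signs of $O(n^2)$ affine functions with short coefficients. We now show how to obtain these signs without computing $v$.

### 4.2 Evaluating Signs Without Exact Values

A *$\kappa$-form*, for an integer $\kappa\ge2$, is a row vector $b\in\mathbb Z^d$ with $\|b\|_1\le\kappa$. Put $\Gamma=d\kappa^d$. By Cramer's rule and Hadamard's inequality, the coefficients of a $\kappa$-form in any basis of $\mathbb R^d$ made of $\kappa$-forms have absolute value at most $\kappa^d$.

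**Lemma 2.** *Let $x\in\mathbb R^d$. A sequence of nonzero $\kappa$-forms $b_1,b_2,\dots$ with $|b_{r+1}x|<|b_rx|/\Gamma$ for all $r$ has at most $d$ members.*

*Proof.* For $i=1,\dots,d$, choose $e_i$ to minimize $|e_ix|$ among the $\kappa$-forms outside the span of $e_1,\dots,e_{i-1}$. The numbers $m_i=|e_ix|$ are nondecreasing.

For a nonzero $\kappa$-form $b$, take the least $i$ such that $b$ lies in the span of $e_1,\dots,e_i$. The choice of $e_i$ gives $|bx|\ge m_i$, and the coefficient bound gives $|bx|\le\Gamma m_i$. So $|bx|$ lies in one of the $d$ intervals $[m_i,\Gamma m_i]$. No two members of the sequence can lie in the same interval. ∎

A *$p$-approximation* of $y$ is a binary floating-point number $\hat y$ with an $O(p)$-bit mantissa and $|\hat y-y|\le2^{-p}|y|$. For $p\ge1$ it has the same sign as $y$, and it is zero exactly when $y$ is. In our application the exponents have logarithmic length, and we absorb their cost in $\tilde O$.

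**Lemma 3.** *Let $p\ge1$ and $2^{p'-p}\ge48\Gamma^2$. Suppose an oracle returns a $p'$-approximation of $bx$ for any $\kappa$-form $b$, where $x$ is fixed and unknown. Then any number of requests for $p$-approximations of such values can be served with at most $d^2$ oracle calls in total. Initialization and each request take time $\tilde O(d^3\log\kappa+dp')$.*

*Proof.* We keep a *cache* consisting of a basis $b_1,\dots,b_d$ of $\kappa$-forms and $p'$-approximations $\hat y_i$ of $y_i=b_ix$. Initially it holds the unit vectors.

On request $b$, write $b=\sum_i\lambda_ib_i$. Let $\sigma=\max_i|\lambda_i\hat y_i|$, attained at $i^*$. If $\sigma=0$, then $bx=0$ and we return 0. Otherwise, round each $\lambda_i\hat y_i$ to a multiple of a common power of two in $(2^{-p'-1}\sigma,\,2^{-p'}\sigma]$, and let $z$ be the sum. Since $|y_i|\le2|\hat y_i|$,
$$|z-bx|\le E:=3d\,2^{-p'}\sigma.$$
If $|z|\ge2^{p+2}E$, then $|bx|\ge2^{p+1}E$. Rounding $z$ to relative accuracy $2^{-p-2}$ then gives a $p$-approximation.

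If $|z|<2^{p+2}E$, we use $\sigma\le2\kappa^d|y_{i^*}|$ to obtain
$$|bx|<2^{p+3}E\le48\,\Gamma\,2^{p-p'}|y_{i^*}|\le|y_{i^*}|/\Gamma.$$
In this case we call the oracle on $b$, return its answer rounded, and replace $b_{i^*}$ by $b$. The cache remains a basis because $\lambda_{i^*}\ne0$. By Lemma 2, each of the $d$ positions holds at most $d$ forms over time. So there are at most $d^2$ oracle calls.

To find the $\lambda_i$, we maintain the determinant and adjugate of the basis matrix, whose entries have $O(d\log\kappa)$ bits. Computing the $\lambda_i$ takes $O(d^2)$ operations on such integers. So does the fraction-free pivot that replaces a row. Computing $z$ takes $O(d)$ operations on numbers with $O(d\log\kappa+p')$ bits. ∎

Because the number of oracle calls does not depend on the number of requests, caches can be stacked without their costs multiplying.

**Lemma 4.** *Let $h\ge1$, and let $x_0\in\mathbb Z^d$ satisfy $\|x_0\|\le2^h$. An* update *multiplies the current vector by a $d\times d$ matrix whose rows are $2^h$-forms. A* query *asks for the sign of a $2^h$-form at the current vector. Any adaptively chosen sequence of $\tau\ge1$ updates and $Q$ queries can be processed, and the final vector output, in time $\tilde O((\tau d^5+Qd^3)h)$.*

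*Proof.* Let $x_i$ be the vector after $i$ updates, and let $\ell^*=\lceil\log_2(\tau+1)\rceil$. At time $i$, level $\ell\in\{0,\dots,\ell^*\}$ has the *anchor* $i_\ell=2^\ell\lfloor i/2^\ell\rfloor$. Thus $i_0=i$ and $i_{\ell^*}=0$. We have
$$x_{i_\ell}=D_\ell\,x_{i_{\ell+1}},$$
where $D_\ell$ is the identity or the product of a completed, aligned block of $2^\ell$ updates. Its rows are $\kappa_\ell$-forms, where $\kappa_\ell=2^{h2^\ell}$. Whenever an aligned block is completed, we compute its product from those of its two halves. This takes time $\tilde O(\tau d^3h)$ in total.

Level $\ell$ serves $p_\ell$-approximations of $bx_{i_\ell}$ for $\kappa_\ell$-forms $b$, where
$$p_0=1,\qquad p_{\ell+1}=p_\ell+\lceil\log_2(48d^2\kappa_\ell^{2d})\rceil=O(dh2^\ell).$$
Level $\ell^*$ computes its answers exactly from $x_0$. Each lower level runs the cache of Lemma 3. When it needs the oracle on $b$, it sends the request $bD_\ell$ to level $\ell+1$. This is a valid request, since $\|bD_\ell\|_1\le\kappa_\ell^2=\kappa_{\ell+1}$. After each update, the caches whose anchors have changed are reinitialized, highest first. Queries go to level 0. By downward induction on $\ell$, every answer has the stated accuracy, so every sign is correct.

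A request to level $\ell$ takes time $\tilde O(d^3h2^\ell)$, not counting the work at higher levels. Level 0 receives $Q$ requests. Level $\ell$ has $O(\tau/2^\ell)$ anchors over time, so level $\ell+1$ receives $O(d^2\tau/2^\ell)$ requests. Summing over the levels gives the bound. If the levels are stored in order on a tape, reaching a level costs no more than serving a request there. The final vector is $D_0D_1\cdots D_{\ell^*-1}x_0$. ∎

### 4.3 The Complexity of Exact Metareasoning

*Proof of Theorem 1.* Layer $\tau$ is an SSP MDP with $n$ states, which we solve in time $\mathrm{poly}(|M|)$. By Cramer's rule, some positive multiple of $(V_\tau,1)$ is an integer vector with $O(nL)$-bit entries. We start the structure of Lemma 4 from this vector, with $d=n+1$ and $h=O(nL)$.

We process $t=\tau-1,\dots,0$. The invariant is that the current vector $x$ is a positive multiple of $(V_{t+1},1)$. For a proper acting set $Z$, clear denominators in (1) and invert the resulting integer system. This yields an integer matrix $G_Z$, independent of $v$, that sends $(v,1)$ to a fixed positive multiple of $(u^Z,1)$. By Hadamard's inequality, its rows are $2^{O(nL)}$-forms. Fraction-free elimination computes it in time $\tilde O(n^4L)$.

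Each test in Lemma 1 asks for the sign of a $2^{O(L)}$-form at $G_Zx$. This is the sign of a $2^{O(nL)}$-form at $x$, which is one query. The procedure forms at most $n$ sets and makes $O(n^2)$ queries. We output its final set $Z$ as the set of states in which to act in layer $t$. The update $G_Z$ then restores the invariant.

The resulting policy is greedy with respect to the optimal values, so it is optimal. The final vector gives $V_0$ exactly. Lemma 4 with $Q=O(\tau n^2)$ gives the time bound. ∎

The next result addresses the question of whether $B$ must be run. In the worst case, no substantially faster substitute exists.

**Theorem 2.** *There is a solver $B$, halting with an optimal policy on every SSP MDP, with the following property. For no $\delta>0$ can a deterministic algorithm find an optimal first action of $\mathrm{Meta}_B(M)$, or estimate $V_0(s_0)$ within $1/3$, in time $\tau^{1-\delta}\mathrm{poly}(|M|)$. This holds even for two-state MDPs in which NOP never moves the agent.* (The proof is in the appendix.)

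## 5 Algorithms for Approximate Metareasoning

Theorem 2 concerns the cost of finding out what $B$ does. We now show that the remaining work can be far smaller. Suppose that $\pi_0,\dots,\pi_{\tau-1}$ consists of $k$ *runs* of equal consecutive policies. The *compressed trace* lists each run's policy and its length in binary, followed by $\pi_\tau$. Let $\alpha=\min_sN(s,s)$.

**Theorem 3.** *Suppose $\alpha>0$. Given the compressed trace, a bound $R\ge\max_t\|V_t\|$, and $\varepsilon\in(0,R]$, we can deterministically compute $V_0$ within $\varepsilon$ in time*
$$\mathrm{poly}(|M|,\ k,\ \log\tau,\ R/\varepsilon,\ 1/\alpha).$$
*In the same expected time, we can draw a policy for $\mathrm{Meta}_B(M)$, written as a list of acting sets with durations, whose expected cost is at most $V_0(s_0)+\varepsilon$. This expectation includes the draw.*

Fix a run of length $H$, and write $F=F_\pi$ for its policy $\pi$. Let $v_i$ be the optimal value vector when $i$ thinking steps of the run remain. Then $v_i=F(v_{i-1})$ for $1\le i\le H$, and $\|v_i\|\le R$ for $0\le i\le H$.

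### 5.1 Bounding the Value of Precise Timing

Far from the end of a run, the exact number of remaining steps matters little.

**Lemma 5.** *If $1\le j\le t$ and $t+j\le H$, then*
$$\|v_{t+j}-v_t\|=O\big(Rn^2\alpha^{-1/2}(j/t)^{1/4}\big),$$
*with an absolute implied constant.*

*Proof.* Scale the costs so that $R=1$. The case $t=1$ is trivial, so let $t\ge2$. Put $\delta_i=v_{i+j}-v_i$, so that $\|\delta_i\|\le2$. Write $\langle\cdot\rangle$ for the average over $i=1,\dots,t-1$.

*A reference trajectory.* Fix a state $s$. From $s$, follow an optimal policy for $t$ remaining steps if $\delta_t(s)\ge0$, and for $t+j$ remaining steps otherwise. Stop just after the $t$-th NOP. An agent at the goal goes on taking free NOPs. Let $X_i$ be the state in which NOP number $t-i+1$ is taken. The same behavior is feasible for the other horizon, so $|\delta_t(s)|\le\mathbb E|\delta_i(X_i)|$ for $1\le i\le t$.

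Let $\mu(z)$ and $\nu(z)$ be the expected numbers of thinking and acting steps taken at $z$. They are finite, and $\sum_z\mu(z)=t$. Averaging the last inequality gives
$$|\delta_t(s)|\le\sum_z\min\{4\mu(z)/t,\ \langle|\delta_i(z)|\rangle\}.\tag{2}$$
Define the flow $\phi(z,z')=\mu(z)N(z,z')+\nu(z)P(z,z')$. Telescoping along the trajectory shows that, for every vector $y$,
$$\Big|\sum_{z,z'}\phi(z,z')\big(y(z')-y(z)\big)\Big|\le2\|y\|.\tag{3}$$
Treating $\mu$ and $\nu$ as row vectors, we have for any vectors $y_i$
$$\mu(Ny_{i-1}-y_i)+\nu(Py_i-y_i)=\sum_{z,z'}\phi(z,z')\big(y_i(z')-y_i(z)\big)+\mu N(y_{i-1}-y_i).\tag{4}$$
If $\|y_i\|=O(1)$, the sum of (4) over at most $2t$ consecutive indices is $O(t)$, by (3) and telescoping.

*The total Bellman slack is small.* For $i\ge1$, let
$$e_i=c+Nv_{i-1}-v_i,\qquad e_i'=g+Pv_i-v_i.$$
We have $e_i\ge0$ everywhere and $e_i'\ge0$ wherever acting is available. The trajectory's expected cost $\mu c+\nu g$ is a difference of expected optimal values, so it is at most 2. Applying (4) with $y_i=v_i$ gives
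$$\sum_{i=1}^{t+j}(\mu e_i+\nu e'_i)=O(t).\tag{5}$$

*States joined by a large flow have similar $\delta_i$.* For $1\le i\le t$, put
$$\mathcal E_i=\sum_{z,z'}\Big[\mu(z)N(z,z')\big(\delta_{i-1}(z')-\delta_i(z)\big)^2+\nu(z)P(z,z')\big(\delta_i(z')-\delta_i(z)\big)^2\Big].$$
Expand each square as $(b-a)^2=(b^2-a^2)-2a(b-a)$ with $a=\delta_i(z)$, and sum over $i$. The terms $b^2-a^2$ contribute $O(t)$, by (4) with $y_i=\delta_i^2$. The other terms contribute $O(t)$ by (5), because
$$N\delta_{i-1}-\delta_i=e_{i+j}-e_i,\qquad P\delta_i-\delta_i=e'_{i+j}-e'_i.$$
Hence $\sum_i\mathcal E_i=O(t)$.

The terms with $z'=z$ show that $\sum_z\mu(z)(\delta_{i-1}(z)-\delta_i(z))^2\le\mathcal E_i/\alpha$. Therefore
$$\sum_{z,z'}\mu(z)N(z,z')\big(\delta_{i-1}(z')-\delta_{i-1}(z)\big)^2\le(2+2/\alpha)\,\mathcal E_i.$$
Use this at index $i+1$, add the acting terms of $\mathcal E_i$, and average. For all $z,z'$ we get
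$$\phi(z,z')\,\big\langle(\delta_i(z')-\delta_i(z))^2\big\rangle=O(1/\alpha).$$
Set $\beta=\sqrt{t/j}\ge1$. Join $z$ and $z'$ by an undirected edge if $\phi(z,z')\ge\beta$, and let $\Omega$ be a connected component. By Cauchy–Schwarz and summation along a path,
$$\langle|\delta_i(z')-\delta_i(z)|\rangle=O\big(n/\sqrt{\alpha\beta}\big)\qquad(z,z'\in\Omega).\tag{6}$$

*The weighted value of a component changes slowly.* Let $\mu_\Omega,\nu_\Omega$ be the restrictions of $\mu,\nu$ to $\Omega$, and put $m_i=\mu_\Omega Nv_i$. The definitions of $e_i$ and $e'_i$ give
$$m_i-m_{i-1}=(\mu_\Omega c+\nu_\Omega g)+\sum_{z\in\Omega,\,z'}\phi(z,z')\big(v_i(z')-v_i(z)\big)-(\mu_\Omega e_i+\nu_\Omega e_i').$$
At most $n^2\beta$ units of flow cross the boundary of $\Omega$. So the middle term is $O(n^2\beta)$, by (3) applied to $v_i\mathbf 1_\Omega$.

The first term does not depend on $i$. Summing over $1\le i\le t$, and using (5) and $|m_i|\le t$, shows that it too is $O(n^2\beta)$ in absolute value. Thus $\sum_{i=1}^{t+j}|m_i-m_{i-1}|=O(tn^2\beta)$, and so
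$$\langle|\mu_\Omega N\delta_i|\rangle=\langle|m_{i+j}-m_i|\rangle=O(jn^2\beta).$$
The measure $\mu_\Omega N$ has mass $\mu(\Omega)$, of which at most $n^2\beta$ lies outside $\Omega$. Comparing $\mu(\Omega)\delta_i(z)$ with $\mu_\Omega N\delta_i$ by means of (6) gives, for $z\in\Omega$ with $\mu(z)>0$,
$$\langle|\delta_i(z)|\rangle=O\Big(\frac{jn^2\beta}{\mu(z)}+\frac n{\sqrt{\alpha\beta}}\Big).$$
Substitute this into (2), using $\min\{a,b+b'\}\le\sqrt{ab}+b'$. Each of the $n$ terms is $O(n\sqrt{j\beta/t}+n/\sqrt{\alpha\beta})$. The choice of $\beta$ gives the claim. ∎

### 5.2 Replacing the Deadline with a Random Clock

For an integer $m\ge1$, let $U(u)$ be the unique solution $u'$ of
$$u'=F\big((1-1/m)u'+u/m\big).\tag{7}$$
The right side is a contraction in $u'$. Subtracting two copies of (7) shows that $U$ is nonexpansive. The vector $U(u)$ is the optimal value of a *phase* that ends after each NOP with probability $1/m$, with terminal cost $u$. This is an SSP problem with $O(n)$ states, so one linear program computes it. We show that a sequence of phases can stand in for a long stretch of the run.

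Fix $\eta\in(0,1/2]$ and put $\omega=\eta R$. By Lemma 5, there is $\theta\le1/8$ with $\theta=\Theta(\alpha^2\eta^4/n^8)$ such that, for all $t\le H$,
$$\|v_i-v_{i'}\|\le\omega\quad\text{whenever } i,i'\in[t/4,t]\text{ and }|i-i'|\le\theta t.\tag{8}$$
Put $K=\lceil1/(\eta\theta^2)\rceil$. For $8K\le t\le H$, define
$$m=\lfloor t/(2K)\rfloor,\qquad a=t-Km,\qquad J=\lfloor\theta t\rfloor.\tag{9}$$
Then $t/2\le a\le5t/8$, $\ \theta t/2\le J\le t/8$, and $Km^2\le t^2/(4K)\le\eta J^2$.

**Lemma 6.** *With these parameters, $\|U^i(v_a)-v_{a+im}\|\le10\omega$ for $0\le i\le K$.*

*Proof.* We first find an almost fixed point of $F$ near $v_a$. Let $y$ be the fixed point of the monotone contraction $\Psi(y)=(1-1/J)F(y)+v_a/J$. Put
$$w=\min_{0\le l<J}\,(v_{a+l}-l\omega/J).$$
By (8), $v_a-2\omega\le w\le v_a$. Monotonicity gives
$$F(w)-\omega/J\le v_{a+l}-l\omega/J\qquad(1\le l\le J).$$
Since $v_{a+J}-\omega\le v_a$, this also holds for $l=0$. Hence $F(w)\le w+\omega/J$. It follows that $\Psi(w+3\omega)\le w+3\omega$, so $y\le v_a+3\omega$. The same argument for the map $v\mapsto-F(-v)$ gives $y\ge v_a-3\omega$. Consequently,
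$$\rho:=\|F(y)-y\|=\|F(y)-v_a\|/J\le4\omega/J.$$

Next we follow Crandall and Liggett. Let $b_{i,l}=\|U^i(y)-F^l(y)\|$. For $i,l\ge1$, equation (7) and nonexpansiveness give
$$b_{i,l}\le(1-1/m)\,b_{i,l-1}+b_{i-1,l-1}/m.$$
Clearly $b_{0,l}\le l\rho$. Combining the case $l=1$ with $b_{i,0}\le b_{i,1}+\rho$ gives $b_{i,0}\le im\rho$. The function $\Phi(i,l)=(l-im)^2+im^2$ satisfies
$$(1-1/m)\,\Phi(i,l-1)+\Phi(i-1,l-1)/m=\Phi(i,l)-1.$$
Induction on $l$ and Jensen's inequality yield $b_{i,l}\le\rho\sqrt{\Phi(i,l)}$. In particular, $b_{i,im}\le\rho m\sqrt K\le4\omega$. Replacing $y$ by $v_a$ moves each of the two vectors by at most $3\omega$. ∎

### 5.3 Putting the Pieces Together

*Proof of Theorem 3.* Let $\Lambda=\log_2(2\tau)$ and $\Delta=20k\Lambda\omega$. Take $\eta$ to be a sufficiently small constant multiple of $\varepsilon/(Rk^2\Lambda^2)$. In particular, $\Delta\le\varepsilon\le R$.

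*Values.* Solve layer $\tau$ exactly, and process the runs from last to first. In each run, $\hat v_0$ is the vector already obtained for the layer that follows it. Define
$$\hat v_t=F^t(\hat v_0)\quad(t<8K),\qquad\hat v_t=U^K(\hat v_a)\quad(t\ge8K),$$
with $m$ and $a$ given by (9). Since $a\le5t/8$, the recursion has depth at most $2\Lambda$. By Lemma 6 and nonexpansiveness, each level adds at most $10\omega$ to the error. So all estimates in all runs have error at most $\Delta$. This includes the intermediate estimates $u_i=U^i(\hat v_a)$ of $v_{a+im}$.

Computing the estimate of $V_0$ takes $O(kK\Lambda)$ applications of $F$ or $U$. Each acts on its argument as an affine map with a description of $\mathrm{poly}(|M|,\log\tau)$ bits. Bit lengths over a common denominator therefore grow additively, and the total time is polynomial as claimed.

*Policy.* We build the policy in segments. Suppose a segment begins in state $s$ with $t$ steps of the current run remaining. Its *excess* is its expected cost, plus the expected optimal value where it ends, minus $v_t(s)$.

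If $t<8K$, finish the run using the acting sets that attain $F^t(\hat v_0)$. The excess is at most $2\Delta$.

Otherwise, go through phases $i=K,\dots,1$. Each lasts an independent geometric number of NOPs with mean $m$. In phase $i$, use the proper acting set that Lemma 1 gives for $F((1-1/m)u_i+u_{i-1}/m)$. Let $W$ be the total of the durations, and end the segment after $\min(W,Km+J)$ NOPs. This is before the end of the run. If the segment ends in state $s'$ with $I$ phases unfinished, iterating (7) gives
$$\mathbb E[\text{cost}+u_I(s')]=u_K(s)\le v_t(s)+\Delta.$$

By Chebyshev's inequality, $|W-Km|\le J$ except with probability at most $Km^2/J^2\le\eta$. On this event, $I=0$ and the number of remaining steps is within $J$ of $a$. By (8), $u_I(s')$ is then within $\Delta+\omega$ of the optimal value where the segment ends. Off this event, it is within $3R$. The excess is therefore at most $2\Delta+4\omega\le3\Delta$.

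On the same event, at most $3t/4$ steps remain. So the expected number of segments over all runs is $O(k\Lambda)$. In layer $\tau$ the agent behaves optimally. The excesses telescope to $O(k\Lambda\Delta)$, which is at most $\varepsilon$ by the choice of $\eta$.

Neither the durations nor the acting sets depend on the world's trajectory, so the whole list can be drawn in advance. Each geometric variable can be sampled exactly in expected time $\mathrm{poly}(\log\tau)$ [Bringmann and Friedrich, 2013]. Each segment needs $O(K\Lambda)$ further linear programs. ∎

The assumption on $\alpha$ cannot simply be dropped.

**Theorem 4.** *If $\alpha=0$ is allowed, estimating $V_0(s_0)$ within $\varepsilon$ from a compressed trace is NP-hard, even with $k=R=2$ and $1/\varepsilon$ given in unary.* (The proof is in the appendix.)

## 6 Conclusion and Future Work

Exact metareasoning is quasi-linear in the planner's running time, and this exponent is optimal. When thinking steps may leave the world unchanged, approximate metareasoning needs one run of the planner plus work that depends on the length of that run only through its logarithm and the number of policy changes.

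Our results are theoretical. We have not optimized the factor $n^6$ in Theorem 1 or the high-degree polynomial in Theorem 3, and both would have to be reduced for practical use. We also do not know whether the dependence on $R/\varepsilon$ in Theorem 3 can be made polylogarithmic. Finally, Theorem 2 uses a contrived solver. It leaves open whether particular planners, such as policy iteration, can be controlled optimally in less time than it takes to run them.

## A Appendix

### A.1 Proof of Theorem 2

By the time hierarchy theorem [Hennie and Stearns, 1966], some language $\mathcal L$ is decidable in time $O(2^m)$ on inputs of length $m$, but not in time $O(2^m/m^2)$.

Given a string $x$ of length $m$, put $H=m2^m$. Let $M_x$ have the states $s_0$ and $s_g$. At $s_0$, NOP stays in place and costs $1/H$. Three other actions lead to the goal: *slow* costs 3, *fast* costs 1, and the third has an integer cost greater than 3 that encodes $x$. Thus $|M_x|=O(m)$.

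On $M_x$, the solver $B$ decides whether $x\in\mathcal L$. If not, it idles for at least $3H$ and at most $O(H)$ further steps. It recommends *slow* until it halts, and *fast* on halting. On inputs not of this form, $B$ uses linear programming. So $B$ always halts with an optimal policy, and $\tau=O(H)$ on $M_x$.

Let $m$ be large. If $x\in\mathcal L$, then $\tau\le H$, and thinking until $B$ halts gives total cost at most 2. The only optimal first action is then NOP. If $x\notin\mathcal L$, acting at once costs 3, and every policy that begins by thinking costs more.

Either task in the theorem therefore decides $\mathcal L$. A running time of $\tau^{1-\delta}\mathrm{poly}(|M_x|)$ would be $O(2^m/m^2)$, a contradiction. ∎

### A.2 Proof of Theorem 4

We reduce from 3-SAT, using the encoding by residues of Stockmeyer and Meyer [1973]. Suppose the formula has $m$ clauses. Assign the first primes to its variables, and let $H$ be their product. An integer $r$ encodes the assignment in which a variable is true exactly when its prime divides $r$. Every assignment is encoded by some $r\in\{1,\dots,H\}$.

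For each clause, create a cycle of states whose length is the product of its variables' primes. NOP moves the agent one position around the cycle. Call a position *good* if the integers with that residue satisfy the clause. At $s_0$, NOP stays in place. The action *go* leads to position 0 of a uniformly random cycle. NOP and *go* each cost $1/(4m(H+1))$. Two further actions lead to the goal: *free* costs 0 and *paid* costs 1. This is an SSP MDP of polynomial size.

For $t<H$, the trace recommends *go* at $s_0$ and NOP elsewhere. At $t=H$, it recommends *free* at good positions and NOP elsewhere. At $t=\tau=H+1$, it recommends *paid* everywhere. So $k=2$, and all optimal values lie in $[0,2]$.

An agent that takes *go* at time $H-r$ can use *free* exactly when $r$ satisfies the clause drawn. An agent that never takes *go* must use *paid* to reach the goal. Hence $V_0(s_0)\le1/(4m)$ if the formula is satisfiable, and $V_0(s_0)\ge1/m$ otherwise. An estimate within $\varepsilon=1/(4m)$ distinguishes the two cases. ∎
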